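# A Midpoint Proof of the Infinite-Batch Limit in Predictive Hypothesis Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central result of Hutter's *Predictive Hypothesis Identification* (PHI) gives the Hellinger loss of a point or composite hypothesis that is used for $m\to\infty$ predictions. The difficult term is the square root of a Bayes mixture. We guess this root and verify the guess by squaring it. The verification rests on one fact: the geometric mean of two nearby densities is almost the density at the midpoint. No probabilistic limit theorem or expansion of the log-likelihood is needed. The proof covers identifiable $C^1$ i.i.d. models with continuous nonsingular Fisher information and continuous prior. For these we show that Hutter's leading terms are correct exactly when a tightness condition holds, and we give two explicit criteria for it. His $O(m^{-1/2})$ error term for points follows under additional smoothness and a tail bound. Counterexamples show that the printed statements need such qualifications.

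**Contents.** 1 Introduction · 2 Preliminaries · 3 Hellinger Loss for ∞-Batch · 4 Proof by Squaring · 5 Scope of the Assumptions · 6 Discussion

## 1 Introduction

Suppose we have observed data $D$ from a model with unknown parameter $\theta\in\Omega\subseteq\mathbb R^d$, and must commit to one hypothesis for predicting the next $m$ observations. PHI [Hut08] picks the hypothesis with the smallest predictive loss. Theorems 8 and 10 of that paper evaluate the Hellinger loss for large $m$, for a point and for a set respectively. The first leads to an invariant form of MAP, and the second to a compromise between MAP and ML. We regard this pair as the main theorem and prove both parts.

**What is proved.** The two theorems are printed without proof, and regularity is partly left to an informal convention that functions are smooth enough and integrals exchange. Read literally, both can fail (Section 5). We assume a continuous prior and an identifiable $C^1$ model with continuous nonsingular Fisher information. Within this class we obtain the leading terms in *every* case in which they are finite and correct. We also obtain the printed error rate for points, given a Lipschitz prior, a cubic remainder in the Hellinger affinity, and a tail bound that is then necessary.

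**The main idea.** Let $S_\theta$ be the square root of the density of $m$ observations. A set hypothesis predicts with a mixture $\int w(\theta)S_\theta^2\,d\theta$, and the loss involves its square root. We show that, in $L^2$,

$$\sqrt{\int w(\theta)S_\theta^2\,d\theta}\;\approx\;\Big(\frac m{8\pi}\Big)^{d/4}\int\sqrt{w(\theta)}\,\big(\det I(\theta)\big)^{1/4}S_\theta\,d\theta$$

for continuous compactly supported $w$, where $I$ is the Fisher information matrix. The square of the right side is a double integral of products $S_\alpha S_\beta$. Only nearby pairs matter, and for them $S_\alpha S_\beta$ is nearly a Gaussian factor times $S^2_{(\alpha+\beta)/2}$. Integrating out $\alpha-\beta$ returns the mixture. The same computation then evaluates the loss.

**Related work.** The point case is Laplace's method, and we claim no novelty for it. The estimator it leads to also appears in [Jer05, DM07].

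With no data and $\Theta=\Omega$, the composite loss is the expected squared Hellinger distance between prior and posterior. Its asymptotics have been studied in the theory of reference priors [GML11, LCS+14]. The closest theorem with a proof that we know of is [VB23, Theorem 1]. That work first expands the ratio of mixture to likelihood in probability, in the manner of [CB90], using the central limit theorem and the law of large numbers. It passes to expectations on a compact parameter set, assuming a uniformly strongly concave log-likelihood and scores with Gaussian tails. Our proof needs neither step, nor the concavity and score assumptions, and it allows data and arbitrary measurable sets $\Theta$. On the other hand, [VB23] covers a family of divergences, whereas we treat only Hellinger's.

Working with root densities and multiplying their affinities is classical [LeC86]. In a naturally parametrized exponential family, the normalized geometric mean of two densities is exactly the midpoint density; Hart and Rinott [HR22] use this in a different asymptotic problem about posteriors. Midpoint and difference coordinates are familiar from the Wigner transform. We have not seen these ingredients used to take the square root of a mixture.

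**Contents.** Section 2 fixes notation and assumptions. Section 3 states the theorem, and Section 4 proves it. Section 5, which the proof does not use, verifies tightness in common situations and gives the counterexamples. Section 6 concludes.

## 2 Preliminaries

**Setup.** Given $\theta$, observations are i.i.d. with jointly measurable density $p(x|\theta)$ with respect to a $\sigma$-finite measure on $\mathcal X$. The prior $\mathrm P$ has Lebesgue density $p(\theta)$. The data $D$ are fixed, with $0<p(D)<\infty$, and $\boldsymbol x\in\mathcal X^m$ denotes the future sample. A hypothesis $H$ is either a point $\theta$ or a measurable set $\Theta$ with $\mathrm P[\Theta]>0$. A set predicts with

$$p(\boldsymbol x|\Theta)=\frac1{\mathrm P[\Theta]}\int_\Theta p(\boldsymbol x|\theta)p(\theta)\,d\theta .$$

**Square roots.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $\|\cdot\|_1$ for the $L^1$ norm. Put

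$$s_\theta(x):=\sqrt{p(x|\theta)},\qquad S_H(\boldsymbol x):=\sqrt{p(\boldsymbol x|H)},\qquad \rho(\alpha,\beta):=\langle s_\alpha,s_\beta\rangle=1-\tfrac12\|s_\alpha-s_\beta\|^2 .$$

Independence gives $\langle S_\alpha,S_\beta\rangle=\rho(\alpha,\beta)^m$. The loss called $\widetilde{\mathrm{Loss}}{}_h^m(H,D)$ in [Hut08] is

$$L_m(H):=\int\|S_H-S_\eta\|^2\,p(\eta|D)\,d\eta=2-2\int\langle S_H,S_\eta\rangle\,p(\eta|D)\,d\eta. \tag{1}$$

**Assumption 1 (Regularity).** *On a set $U\subseteq\Omega$ that is open in $\mathbb R^d$:*

- *$p(x|\theta)$ is continuously differentiable in $\theta$ for each $x$, and $p(\theta)$ is continuous;*
- *$I(\theta):=\mathbf E[(\partial\ln p(x|\theta))(\partial\ln p(x|\theta))^\top|\theta]$ is finite, continuous and positive definite;*
- *different parameters give different distributions.*

Typically $U$ is the interior of $\Omega$. We consider points $\theta\in U$ and sets $\Theta\subseteq U$. Discarding a prior null set from $\Theta$ does not change its loss.

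We use one textbook fact [BKRW93, Proposition 2.1.1]. Under the above conditions on $p(x|\theta)$ and $I$, the map $\theta\mapsto s_\theta$ from $U$ to $L^2$ is continuously Fréchet differentiable. Its derivative $\dot s_\theta$ equals $\frac12s_\theta\,\partial\ln p(\cdot|\theta)$ where $s_\theta>0$, and $0$ elsewhere. Thus, as $\alpha,\beta\to\theta\in U$,

$$s_\alpha-s_\beta=(\alpha-\beta)^\top\dot s_\theta+o(|\alpha-\beta|)\quad\text{in }L^2,\qquad\text{and}\qquad\|u^\top\dot s_\theta\|^2=\tfrac14u^\top I(\theta)u. \tag{2}$$

**The Gaussian factor.** Let $j(\theta):=\sqrt{\det I(\theta)}$ and $\varphi_\theta(u):=e^{-u^\top I(\theta)u/8}$, so that

$$\int_{\mathbb R^d}\varphi_\theta(u)\,du=\frac{(8\pi)^{d/2}}{j(\theta)}. \tag{3}$$

**Lemma 2 (Affinity).** *Under Assumption 1:*

*(a) If $\alpha_m,\beta_m\to\theta\in U$ and $\alpha_m-\beta_m=u/\sqrt m$, then $\rho(\alpha_m,\beta_m)^m\to\varphi_\theta(u)$.*

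*(b) For each compact $K\subset U$ there is $c>0$ such that, for all $\alpha,\beta\in K$ and $u\in\mathbb R^d$,*

$$\rho(\alpha,\beta)\le1-c|\alpha-\beta|^2\le e^{-c|\alpha-\beta|^2}\qquad\text{and}\qquad\varphi_\alpha(u)\le e^{-c|u|^2}.$$

*Proof.* By (2), $1-\rho(\alpha,\beta)=\frac18(\alpha-\beta)^\top I(\theta)(\alpha-\beta)+o(|\alpha-\beta|^2)$, which gives (a). It also shows that $(1-\rho)/|\alpha-\beta|^2$ is bounded away from zero near each diagonal point of $K\times K$. Near the other points the same holds by continuity and identifiability. Compactness gives the first bound in (b). The second holds, after decreasing $c$, because $I$ is continuous and positive definite on $K$. ∎

## 3 Hellinger Loss for ∞-Batch

Hutter's exponents and coefficients are

$$\begin{aligned}
\text{for a point }\theta:&\qquad \kappa:=\frac d2,&\qquad C_\theta&:=\frac{p(\theta|D)}{j(\theta)},\\
\text{for a set }\Theta:&\qquad \kappa:=\frac d4,&\qquad C_\Theta&:=\frac1{\sqrt{\mathrm P[\Theta]}}\int_\Theta p(\theta|D)\sqrt{\frac{p(\theta)}{j(\theta)}}\,d\theta .
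\end{aligned}$$

The rescaled contribution of a region $E\subseteq\Omega$ to the last integral in (1) is the measure

$$\nu_m(E):=\Big(\frac m{8\pi}\Big)^{\kappa}\int_E\langle S_H,S_\eta\rangle\,p(\eta|D)\,d\eta .$$

Call $H$ *tight* if none of this mass escapes to the edge of $U$ or beyond:

$$\inf_{K\subset U\text{ compact}}\ \limsup_{m\to\infty}\ \nu_m(\Omega\setminus K)=0 .$$

This is automatic if the prior has compact support in $U$. Proposition 7 verifies it in other cases, including the Bernoulli example of [Hut08].

**Theorem 3 (Hellinger loss for large $m$).** *Let Assumption 1 hold.*

*(i) Let $H$ be a point of $U$, or a measurable subset of $U$ with positive prior probability. Then $H$ is tight if and only if $C_H<\infty$ and*

$$L_m(H)=2-2\Big(\frac{8\pi}m\Big)^{\kappa}\big[C_H+o(1)\big]. \tag{4}$$

*(ii) Let $H=\theta\in U$, and suppose that, as $h\to0$,*

$$p(\theta+h)=p(\theta)+O(|h|),\qquad\rho(\theta,\theta+h)=1-\tfrac18h^\top I(\theta)h+O(|h|^3). \tag{5}$$

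*Then (4) holds with $O(m^{-1/2})$ in place of $o(1)$ if and only if $\nu_m(\Omega\setminus K)=O(m^{-1/2})$ for some compact $K\subset U$.*

For sets, (4) is the formula of [Hut08, Theorem 10]. We do not need its assumptions of a second derivative and a null boundary of $\Theta$. For $C_\theta>0$, part (ii) gives the formula of [Hut08, Theorem 8]. The second condition in (5) holds if $\theta\mapsto s_\theta$ is twice differentiable in $L^2$, because then $s_{\theta+h}-s_\theta=h^\top\dot s_\theta+O(|h|^2)$. It also holds if $\rho(\theta,\cdot)$ is $C^3$ near $\theta$.

**Jeffreys prior.** If $p(\theta)=j(\theta)/J$ with $J=\int j<\infty$, then Bayes' rule gives the second form of each of Hutter's formulas:

$$C_\theta=\frac{p(D|\theta)}{J\,p(D)},\qquad C_\Theta=\frac{\mathrm P[\Theta|D]}{\sqrt{J\,\mathrm P[\Theta]}}=\sqrt{\frac{p(D|\Theta)\,\mathrm P[\Theta|D]}{J\,p(D)}} .$$

## 4 Proof by Squaring

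Assumption 1 is in force throughout this section. We write $\theta_\pm:=\theta\pm u/(2\sqrt m)$.

**Lemma 4 (Midpoint).** *For fixed $\theta\in U$ and $u\in\mathbb R^d$,*

$$\big\|S_{\theta_+}S_{\theta_-}-\varphi_\theta(u)S_\theta^2\big\|_1\to0 .$$

*Proof.* Put $a:=s_{\theta_+}$ and $b:=s_{\theta_-}$. The linear terms in (2) cancel in the arithmetic mean, so $\frac12(a+b)=s_\theta+o(m^{-1/2})$ in $L^2$. The gap to the geometric mean is

$$\tfrac12(a+b)-\sqrt{ab}=\tfrac12(a-b)\,t,\qquad t:=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}\quad(0/0:=0).$$

Here $|t|\le1$, and $t\to0$ pointwise on $\{s_\theta>0\}$, outside of which $\dot s_\theta$ vanishes. By (2) and dominated convergence,

$$\sqrt m\,\|(a-b)t\|\le\|\sqrt m(a-b)-u^\top\dot s_\theta\|+\|t\,u^\top\dot s_\theta\|\to0 .$$

Hence $\sqrt{ab}=s_\theta+o(m^{-1/2})$ in $L^2$. Its norm is $1+o(m^{-1/2})$, so the unit vector $r:=\sqrt{ab}/\|\sqrt{ab}\|$ also satisfies $\|r-s_\theta\|=o(m^{-1/2})$.

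Let $R(\boldsymbol x):=\prod_{i=1}^m r(x_i)$. Then $\langle R,S_\theta\rangle=(1-\frac12\|r-s_\theta\|^2)^m\to1$, so Cauchy–Schwarz gives $\|R^2-S_\theta^2\|_1\le2\|R-S_\theta\|\to0$. Finally $S_{\theta_+}S_{\theta_-}=\rho(\theta_+,\theta_-)^mR^2$, and Lemma 2(a) applies. ∎

**Two ways of mixing.** Let $\mathcal C$ be the set of nonnegative continuous functions with compact support in $U$, extended by zero to $\mathbb R^d$. For $f\in\mathcal C$ and integrable $w\ge0$ on $U$, define the following functions of $\boldsymbol x$:

$$Tf:=\Big(\frac m{8\pi}\Big)^{d/4}\int f(\theta)\sqrt{j(\theta)}\,S_\theta\,d\theta,\qquad Mw:=\int w(\theta)\,S_\theta^2\,d\theta .$$

So $T$ mixes root densities and $M$ mixes densities. Note that $\int Mw\,d\boldsymbol x=\int w\,d\theta$.

**Lemma 5 (Product rule).** *For $f,g\in\mathcal C$, we have $\|Tf\cdot Tg-M(fg)\|_1\to0$.*

*Proof.* Put $F:=f\sqrt j$ and $G:=g\sqrt j$, and let the compact set $K\subset U$ contain both supports. Write $Tf\cdot Tg$ as a double integral over $(\alpha,\beta)$ and substitute $(\alpha,\beta)=(\theta_+,\theta_-)$, for which $d\alpha\,d\beta=m^{-d/2}d\theta\,du$. Rewrite $M(fg)$ using (3). This gives

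$$Tf\cdot Tg-M(fg)=(8\pi)^{-d/2}\iint\Big[F(\theta_+)G(\theta_-)S_{\theta_+}S_{\theta_-}-F(\theta)G(\theta)\varphi_\theta(u)S_\theta^2\Big]\,d\theta\,du,$$

where a term with zero coefficient is read as zero.

For $\theta\in K$, the $L^1(d\boldsymbol x)$ norm of the bracket tends to zero by Lemma 4. For $\theta\notin K$ it is eventually zero. By Lemma 2(b) it is at most $2(\sup F)(\sup G)e^{-c|u|^2}$, and it vanishes unless $\theta$ lies in the convex hull of $K$, which is bounded. Dominated convergence finishes the proof. ∎

**Corollary 6 (Root of a mixture).** *For $f\in\mathcal C$ and nonnegative $g\in L^2(U)$,*

$$\big\langle Tf,\sqrt{M(g^2)}\big\rangle\to\int fg\,d\theta .$$

*Proof.* First let $g\in\mathcal C$. Integrating the product rule over $\boldsymbol x$ gives $\langle Tf,Tg\rangle\to\int fg$, and in particular $\|Tf\|\to\|f\|$. Since $(y-z)^2\le|y^2-z^2|$ for $y,z\ge0$, the product rule also gives

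$$\big\|Tg-\sqrt{M(g^2)}\big\|^2\le\big\|(Tg)^2-M(g^2)\big\|_1\to0 .$$

This proves the claim for $g\in\mathcal C$.

For general $g$, take any $g_0\in\mathcal C$. The triangle inequality in $L^2(d\theta)$ gives $(\sqrt{M(g^2)}-\sqrt{M(g_0^2)})^2\le M((g-g_0)^2)$ at each $\boldsymbol x$ where these are finite. Hence $\|\sqrt{M(g^2)}-\sqrt{M(g_0^2)}\|\le\|g-g_0\|$ for all $m$, and

$$\limsup_m\Big|\big\langle Tf,\sqrt{M(g^2)}\big\rangle-\int fg\,\Big|\le2\|f\|\,\|g-g_0\| .$$

The right side can be made arbitrarily small by the choice of $g_0$. ∎

**Proof of Theorem 3(i).** By (1), formula (4) says that $\nu_m(\Omega)\to C_H$. Let $\chi\in\mathcal C$ with $\chi\le1$.

For a set, take $f=\chi\,p(\cdot|D)/\sqrt j$ and $g=1_\Theta\sqrt{p(\cdot)/\mathrm P[\Theta]}$. Then $\sqrt{M(g^2)}=S_\Theta$, and Corollary 6 reads

$$\int\chi\,d\nu_m\;\to\;C(\chi):=\frac1{\sqrt{\mathrm P[\Theta]}}\int_\Theta\chi(\theta)\,p(\theta|D)\sqrt{\frac{p(\theta)}{j(\theta)}}\,d\theta .$$

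For a point, substitute $\eta=\theta+u/\sqrt m$. Lemma 2, dominated convergence and (3) give

$$\int\chi\,d\nu_m=(8\pi)^{-d/2}\int\chi(\eta)\,p(\eta|D)\,\rho(\theta,\eta)^m\,du\;\to\;C(\chi):=\chi(\theta)\,C_\theta .$$

It remains to remove $\chi$. In both cases $C(\chi)<\infty$ and $\sup_\chi C(\chi)=C_H$. For compact $K\subset U$ and $\chi=1$ on $K$, we therefore have

$$C_H\le\liminf_m\nu_m(\Omega)\le\limsup_m\nu_m(\Omega)\le C(\chi)+\limsup_m\nu_m(\Omega\setminus K).$$

So tightness implies $C_H<\infty$ and $\nu_m(\Omega)\to C_H$. Conversely, these two statements imply $\limsup_m\nu_m(\Omega\setminus\operatorname{supp}\chi)\le C_H-C(\chi)$, which can be made arbitrarily small. ∎

**Proof of Theorem 3(ii).** By (5), on a small closed ball $B\subset U$ around $\theta$,

$$p(\theta+h|D)=p(\theta|D)+O(|h|),\qquad\ln\rho(\theta,\theta+h)=-\tfrac18h^\top I(\theta)h+O(|h|^3).$$

Use $|e^y-e^z|\le|y-z|\max(e^y,e^z)$ and Lemma 2(b). Uniformly for $\eta=\theta+u/\sqrt m\in B$, this gives

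$$p(\eta|D)\rho(\theta,\eta)^m-p(\theta|D)\varphi_\theta(u)=O\big(m^{-1/2}(|u|+|u|^3)e^{-c|u|^2}\big).$$

Integrate over these $u$. The omitted tail of $\varphi_\theta$ is exponentially small, so $\nu_m(B)=C_\theta+O(m^{-1/2})$. For every compact $K\subset U$, Lemma 2(b) shows that $\nu_m(K\setminus B)$ is exponentially small. This proves sufficiency of the tail bound, and $K=B$ proves necessity. ∎

## 5 Scope of the Assumptions

**Checking tightness.** The first criterion below puts no further condition on the prior. The second puts none on the set $\Theta$.

**Proposition 7 (Criteria for tightness).** *Let Assumption 1 hold.*

*(a) Suppose $H$ lies in a compact $K\subset U$ and $\sup\{\rho(\theta,\eta):\theta\in H,\ \eta\in\Omega\setminus K\}<1$. Then $\nu_m(\Omega\setminus K)$ is exponentially small. In particular, $H$ is tight.*

*(b) Suppose $\mathrm P[U]=1$, and there is a function $\Lambda$ with finite posterior mean such that*

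$$\mathrm P\big[\{\eta:\|s_\eta-s_\theta\|\le r\}\,\big|\,D\big]\le\Lambda(\theta)\,r^d\qquad\text{for all }\theta\in U,\ r>0 .$$

*Then every set hypothesis is tight.*

*Proof.* (a) For a point this is immediate from $\langle S_\theta,S_\eta\rangle=\rho(\theta,\eta)^m$. For a set we use a standard testing argument (cf. [LeC86]). Total variation distance is at least $1-\rho$, so for some $\delta>0$ it is at least $3\delta$ between $\Theta$ and $\Omega\setminus K$. By compactness, split $\Theta$ into $N$ measurable pieces of total variation diameter at most $\delta$. Write $p(\boldsymbol x|\Theta)=\sum_iq_i(\boldsymbol x)$ accordingly.

Fix $\eta\notin K$ and a piece $i$. Some event $A\subseteq\mathcal X$ satisfies $\mathrm P[A|\theta]\ge\mathrm P[A|\eta]+2\delta$ throughout this piece. Let $E$ be the event that the relative frequency of $A$ in $\boldsymbol x$ is at least $\mathrm P[A|\eta]+\delta$. By Hoeffding's inequality, a one-sided deviation of $\delta$ has probability at most $e^{-2m\delta^2}$. So both $\int_ES_\eta^2$ and $\int_{E^c}q_i$ are at most $e^{-2m\delta^2}$. Cauchy–Schwarz on $E$ and on $E^c$ gives $\langle\sqrt{q_i},S_\eta\rangle\le2e^{-m\delta^2}$. Since $S_\Theta\le\sum_i\sqrt{q_i}$, we get $\langle S_\Theta,S_\eta\rangle\le2Ne^{-m\delta^2}$ for all $\eta\notin K$.

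(b) We have

$$\rho(\theta,\eta)^m\le e^{-m\|s_\eta-s_\theta\|^2/2}=\int_0^\infty e^{-t}\,1\big[\|s_\eta-s_\theta\|\le\sqrt{2t/m}\big]\,dt .$$

So the posterior mean of $\rho(\theta,\cdot)^m$ is at most $\Gamma(1+\frac d2)(2/m)^{d/2}\Lambda(\theta)$. As $\|S_\Theta\|=1$, Cauchy–Schwarz gives, for $E\subseteq\Omega$,

$$\nu_m(E)^2\le\Big(\frac m{8\pi}\Big)^{d/2}\iint_{E\times E}\rho(\theta,\eta)^m\,p(\theta|D)\,p(\eta|D)\,d\eta\,d\theta\le\frac{\Gamma(1+\frac d2)}{(4\pi)^{d/2}}\int_E\Lambda(\theta)\,p(\theta|D)\,d\theta .$$

For $E=\Omega\setminus K$, the last integral tends to zero as $K$ exhausts $U$. ∎

**Compact and Gaussian models.** Criterion (b) holds with constant $\Lambda$ if $\mathrm P[U]=1$, the posterior density is bounded, and $\|s_\eta-s_\theta\|\ge c\min\{|\eta-\theta|,1\}$ for some $c>0$. This covers the Gaussian location family on $\mathbb R^d$ with any bounded continuous prior. By Lemma 2(b), it also covers any continuous prior on a compact $\Omega$ with null boundary, provided the likelihood satisfies Assumption 1 on a neighbourhood of $\Omega$.

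**Bernoulli Example.** Let $\Omega=[0,1]$ and $U=(0,1)$, so $I(\theta)=1/(\theta(1-\theta))$. Take the uniform or the Jeffreys prior, and any data. Every interior point satisfies (5) and criterion (a), so (4) holds for it with error $O(m^{-1/2})$.

For sets, put $\theta=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Then $s_\theta=(\cos\phi,\sin\phi)$, and the posterior density of $\phi$ is $2\sqrt{\theta(1-\theta)}\,p(\theta|D)$, which is bounded. Thus (b) holds with constant $\Lambda$. Formula (4) therefore holds for every measurable $\Theta$ of positive measure, including the vacuous hypothesis $[0,1]$. ◇

**What fails without the qualifications.** The formulas divide by $\det I$, so nonsingularity is implicit in them. The following examples address the other conditions. Each has $d=1$, empty data and a continuous prior, and satisfies Assumption 7 of [Hut08].

*Identifiability.* Take $x\sim N(|\theta|,1)$ with uniform prior on $\Omega=(-2,-1)\cup(1,2)$. The losses of $\theta=\frac32$ and of $\Theta=\Omega$ equal those in the identifiable model on $(1,2)$. So $\nu_m(\Omega)\to1$ in both cases, whereas the printed coefficients are $\frac12$ and $2^{-1/2}$.

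*Tightness.* Take $x\sim N(\theta,1)$ on $\Omega=\mathbb R$, so $\rho(\theta,\eta)=e^{-(\theta-\eta)^2/8}$. Let $\psi$ be a smooth probability density with compact support in $(0,1)$, let $\varepsilon_k=2^{-8k}$, and set

$$p(\theta)\propto\sum_{k\ge1}\frac1{\varepsilon_k}\Big[2^{-k}\psi\Big(\frac{k-\theta}{\varepsilon_k}\Big)+2^{-4k}\psi\Big(\frac{\theta-k}{\varepsilon_k}\Big)\Big],\qquad\Theta=\bigcup_{k\ge1}[k,k+\varepsilon_k].$$

Then $C_\Theta\propto\sum_k2^{-6k}\varepsilon_k^{-1/2}=\sum_k4^{-k}<\infty$. Now take $m=\varepsilon_k^{-2}$. By Jensen's inequality, $S_\Theta$ is at least a constant times $2^{-2k}$ times the average of $S_\theta$ over the bump just right of $k$. Between that bump and the one just left of $k$, we have $\rho^m\ge e^{-1/2}$. Hence $\nu_m(\Omega)\ge c\,m^{1/4}2^{-2k}2^{-k}=c\,2^k$, which is unbounded, and (4) fails.

*Smoothness of the prior.* Take $x\sim N(\theta,1)$ and $p(\theta)\propto1+|\theta|^{1/2}$ on $[-1,1]$. At $\theta=0$, the error $\nu_m(\Omega)-C_0$ equals a positive constant times $m^{-1/4}\int|u|^{1/2}e^{-u^2/8}du$, up to exponentially small terms. So continuity of the prior does not give the rate $m^{-1/2}$.

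*Smoothness of the affinity.* Observe $x=(z,y)$, where $\mathrm P[z>t]=t^{-5/4}$ for $t\ge1$ and, given $z$, $y\sim N(\theta\sqrt{8z},1)$. Use the uniform prior on $[-1,1]$. The density is analytic in $\theta$, with $\mathbf Ez=5$, $I\equiv40$ and $\rho(0,h)=\mathbf Ee^{-h^2z}$. Jensen's inequality gives $\rho(0,h)\ge e^{-5h^2}$. The bound $e^{-t}\ge1-t+e^{-1}1[t\ge1]$ gives $\rho(0,h)\ge1-5h^2+e^{-1}|h|^{5/2}$ for $|h|\le1$. So $\rho(0,u/\sqrt m)^m-\varphi_0(u)$ is nonnegative, and for large $m$ it is at least $c\,m^{-1/4}$ on $1\le u\le2$. The rate $m^{-1/2}$ fails again.

## 6 Discussion

**Summary.** The composite formula follows from a single estimate, $Tf\cdot Tg\approx M(fg)$ in $L^1$. Setting $f=g$ identifies the square root of a mixture, and integrating over $\boldsymbol x$ evaluates the inner product in the loss. The estimate comes from comparing an arithmetic with a geometric mean for one observation. The constant $8\pi$ enters both the point and the set formula through the same integral (3). The exponent drops from $d/2$ to $d/4$ because $T$ carries the square root of its normalization.

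**Outlook.** The theorem concerns a fixed hypothesis. Convergence of the minimizers over an infinite hypothesis class needs a further argument, such as uniformity, which we have not given. It would also be interesting to know whether products of $k$ factors give an equally short proof for the affinity of order $1/k$.
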